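\documentclass[oneside,10pt]{article}
\usepackage{times,url,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}

\begin{document}

\title{On the Space Complexity of Compressed Counting\\ at High Confidence, with Bounded Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li \cite{Li09} showed that the minimum of about $\log(1/\delta)/\log(\epsilon/\Delta)$ skewed stable projections estimates the $\alpha$th frequency moment of a strict-Turnstile stream within a factor $1+\epsilon$, with failure probability $\delta$, as $\Delta=1-\alpha\to0+$. We determine how much of this cost can be saved on streams of {\em turnover} at most $B$. These are the streams whose moment would grow by at most a factor $B$ if every deletion became an insertion.

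Fix $0<\epsilon\le1$ and $B\ge1$, and let $\theta>0$ solve $\cosh\theta+B\sinh\theta=1+\epsilon$. Let $\Delta$ be small and $\delta\le1/64$, and let the universe size and the bound $m$ on the total update mass be at least $e^{C/\Delta}\log(1/\delta)$, for a large constant $C$. We prove that the optimal number of bits kept between updates, with random bits not charged, is
\[
\log\log m+e^{-\theta/\Delta}\log\frac1\delta
\]
up to a factor polynomial in $1/\Delta$. The cost of confidence therefore falls exponentially in $1/\Delta$, and no one-pass algorithm achieves a better exponent than $\theta$. For example, if $\epsilon=10^{-3}$, $\Delta=10^{-5}$ and $B=2$, two counters give $\delta=10^{-10^7}$. The bound of \cite{Li09}, which assumes nothing about turnover, asks for about five million.
\end{abstract}

\section{Introduction}

A streaming algorithm usually reaches failure probability $\delta$ through $\log(1/\delta)$ repetitions. This paper asks how much of that cost is necessary for frequency moments of order just below one.

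A stream is a sequence of integer updates $(i_s,I_s)$, with $i_s\in\{1,\dots,D\}$ and total mass $\sum_s|I_s|\le m$. We assume $m\ge16$. Each update adds $I_s$ to coordinate $i_s$ of a vector that starts at zero. We work in the {\em strict-Turnstile} model, in which no coordinate ever becomes negative. Let $A$ be the final vector, and put
\[
F(x)=\sum_{i=1}^Dx[i]^\alpha,\qquad \alpha=1-\Delta,\qquad 0<\Delta\le1/2 .
\]
The task is to output $\hat F$ such that
\begin{equation}\label{eqn_task}
\Pr\left(F(A)\le\hat F\le(1+\epsilon)F(A)\right)\ge1-\delta .
\end{equation}
After rescaling, a $(1\pm\epsilon')$-approximation is the case $1+\epsilon=(1+\epsilon')/(1-\epsilon')$. Logarithms are natural, and $c,C$ denote positive absolute constants.

Our starting point is an asymmetry in Li's analysis \cite{Li09} of the sample minimum estimator for {\em Compressed Counting (CC)}. For fixed $\epsilon$ and $k$ counters, his bound on the right tail is roughly $(\Delta/\epsilon)^k$. His bound on the left tail is roughly $k\exp\left(-\Delta(1-\epsilon)^{-1/\Delta}/e\right)$, which is doubly exponentially small in $1/\Delta$. Can some algorithm make {\em both} tails doubly exponentially small, and with what exponent? The answer depends on how much of the stream is deleted.

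\subsection{Turnover}

Let $U[i]$ and $V[i]$ be the total amounts inserted and deleted at coordinate $i$, so that $A=U-V$. The stream has {\em turnover at most $B$} if
\[
F(U+V)\le B\,F(U-V).
\]
This is the bounded-deletion property of Jayaram and Woodruff \cite{JW18} for $L_\alpha$, with their parameter equal to $B^{1/\alpha}$. Insertion-only streams are the case $B=1$. As $\alpha\to1$, the turnover becomes $\sum_s|I_s|/\|A\|_1$. Thus $B=2$ roughly allows a third of the inserted mass to be deleted.

An {\em $S$-bit algorithm} makes one pass and has at most $2^S$ states between updates. Its transitions and output may use fresh coins and a read-only random string. That string is not charged, just as the sample complexity of CC does not count the projection matrix. The computation within an update is unrestricted. Let $S^*$ be the least $S$ for which (\ref{eqn_task}) can be achieved on every stream of turnover at most $B$.

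\subsection{Entropy}

For $A\neq0$, let $H$ be the Shannon entropy of $A/\|A\|_1$. The R\'enyi entropy $H_\alpha$ is defined by $F(A)=\|A\|_1^\alpha e^{\Delta H_\alpha}$, and it tends to $H$ as $\Delta\to0$. This is the main reason to study $\alpha$ near one \cite{HNO08,Li09}. A factor $1+\epsilon$ in the moment corresponds to an interval of width $\nu\approx\epsilon/\Delta$ for the entropy. In these units the saving that we find is $e^{-\nu/B}$ (Corollary \ref{cor_entropy}).

\subsection{Previous Algorithms and Lower Bounds}

CC was introduced in \cite{LiCC}. Later estimators use $O(\nu^{-2}\log(1/\delta))$ projections for $\nu\le1$ \cite{LZ11,CC13}, while \cite{Li09} treats large $\nu$. For insertion-only streams, Jayaram and Woodruff \cite{JW19} store stable projections in Morris counters \cite{Morris}. The storage bounds of these algorithms are all at least of order $\log(1/\delta)$ bits. For several problems, bounded deletions are known to replace a factor $\log D$ in the space by $\log B$ \cite{JW18}. Here $B$ enters in an exponent.

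The known high-confidence lower bounds concern small errors \cite{JW13} or other moments, such as the second \cite{SWZ26}. The strict-Turnstile lower bound of \cite{KNW08} decays as $\alpha\to1$. The $\Omega(\log m)$ bound of \cite{LLWZ22} for large approximation factors uses a different notion of bounded deletions, and its hard streams have large turnover.

The closest result is due to Chakrabarti and Kale \cite{CK16}. For fixed $\alpha<1$, they show that a {\em deterministic} algorithm with approximation factor $a$ needs $\Omega(D/a^{1/\Delta})$ bits. They compare $t$ equal sets with $t$ spread-out sets, and we reuse this comparison as a building block. Kamath, Price and Woodruff \cite{KPW21} relate the failure probability to the number of players in a similar game. Our lower bound for $B=1$ is a randomized counterpart of \cite{CK16}. To our knowledge, the exponential saving in $\log(1/\delta)$ and its sharp dependence on $B$ are new.

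\section{The Algorithm and Main Results}

Let $r_{ib}$, for $1\le i\le D$ and $b=0,1,2,\dots$, be independent positive stable variables with
\[
\E\, e^{-\lambda r_{ib}}=e^{-\lambda^\alpha}\qquad(\lambda\ge0).
\]
These are the projection entries of CC; they can be sampled by Kanter's formula \cite{Kanter}. Fix $0<\gamma\le1$ and an integer $t\ge100/\gamma^2$, and put
\[
w_b=\frac1{8t}\left(1+\frac1t\right)^b,\qquad W_n=\sum_{b<n}w_b=\frac18\left[\left(1+\frac1t\right)^n-1\right].
\]
A {\em counter} is an integer $N$, initially $0$. To feed it an amount $I>0$ of item $i$, repeat the following step.
\begin{quote}
Draw a fresh $E\sim\exp(1)$ and let $x=E\,w_N^{1/\alpha}/r_{iN}$. If $x>I$, stop. Otherwise set $I\leftarrow I-x$ and $N\leftarrow N+1$.
\end{quote}
This is a Morris counter that moves to a new stable projection at every increment. Combining exponential clocks with random rates to obtain a concave moment is an idea found in the sketches of Cohen \cite{Cohen} and of Pettie and Wang \cite{PW24}. What matters here is the change of projection. It lets one counter average about $t$ independent samples, at the price of a bias of at most about $t^\Delta$.

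The algorithm keeps two banks of $k$ independent counters, with $k$ odd. Insertions are fed to the first bank and the absolute values of deletions to the second. Let $N^+$ and $N^-$ be the medians of the two banks. Put $\phi=3\gamma+\Delta\log(3t)$, $\Phi(0)=0$, and $\Phi(n)=e^\gamma W_{n+1}$ for $n\ge1$. The estimator is
\begin{equation}\label{eqn_est}
\hat F=2^\Delta\,\Phi(N^+)-e^{-\phi}\,\Phi(N^-).
\end{equation}

From now on $0<\epsilon\le1$, $B\ge1$, $0<\delta\le1/64$, and $\theta>0$ is defined by
\begin{equation}\label{eqn_theta}
\cosh\theta+B\sinh\theta=1+\epsilon .
\end{equation}
Then $\theta\le\min\{\log(1+\epsilon),\epsilon/B\}$ and $\theta=(1+O(\epsilon))\,\epsilon/B$. For $B=1$ we have $e^{\theta/\Delta}=(1+\epsilon)^{1/\Delta}$.

\begin{theorem}\label{thm_upper}
Suppose that $3\gamma+\Delta\log(12t)\le\theta$ and $k\ge60\log(4/\delta)/(\gamma^2t)$. Then the algorithm has an implementation in $O(\log\log m+k\log t)$ bits that achieves (\ref{eqn_task}) on every stream of turnover at most $B$, for every $D$.

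In particular, if $\Delta^2e^{\theta/\Delta}\ge25000$, then $\gamma$ and $t$ can be chosen so that any odd
\begin{equation}\label{eqn_k}
k\ge15000\,\Delta^{-2}e^{-\theta/\Delta}\log\frac4\delta
\end{equation}
suffices, and
\[
S^*\le C\left[\log\log m+\frac\theta\Delta\left(1+\Delta^{-2}e^{-\theta/\Delta}\log\frac1\delta\right)\right].
\]
\end{theorem}

For $\epsilon=10^{-3}$, $\Delta=10^{-5}$ and $B=2$, we have $e^{\theta/\Delta}>5\times10^{21}$. So (\ref{eqn_k}) allows $k=1$ at $\delta=10^{-10^7}$.

A counter makes of order $t\log m$ increments, so one should use a smaller $t$ when $\delta$ permits. Take $k=1$, $\gamma=\theta/6$ and $t=\lceil100\gamma^{-2}\log(4/\delta)\rceil$. Whenever $\Delta\log(12t)\le\theta/2$, Theorem \ref{thm_upper} gives $O(\log\log m+\log(1/\theta)+\log\log(1/\delta))$ bits. This has the same form as the optimal cost of plain approximate counting \cite{NY22}.

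Our main result is that the exponent $\theta$ cannot be improved by any algorithm.

\begin{theorem}\label{thm_lower}
Suppose that $\Delta\le\epsilon$ and $\min\{D,m\}\ge\Delta^{-4}e^{C(B+\epsilon/\Delta)}\log(1/\delta)$. Then
\[
S^*\ge c\left[\log\log m+\frac\Delta\epsilon\,e^{-\theta/\Delta}\log\frac1\delta\right].
\]
This holds even if all insertions precede all deletions.
\end{theorem}

Where both theorems apply, their bounds on $S^*$ differ by a factor $O(\epsilon^2\Delta^{-4})$. An exponentially large $D$ is necessary in Theorem \ref{thm_lower}. Indeed $\|A\|_1^\alpha\le F(A)\le D^\Delta\|A\|_1^\alpha$, so an exact counter never fails when $D^\Delta\le1+\epsilon$.

Theorem \ref{thm_lower} is uniform in $B$. For $B=\epsilon/\Delta$ it gives $S^*\ge c(\Delta/\epsilon)\log(1/\delta)$. Without a bound on turnover, then, the saving over $\log(1/\delta)$ bits is at most linear in $1/\Delta$.

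\begin{corollary}\label{cor_entropy}
Let $L=\log m\ge C$ and $1\le\nu\le L$. Let $S_H$ be the space needed to output $\hat H\in[H,H+\nu]$ with probability $1-\delta$ on strict-Turnstile streams with $0<\sum_s|I_s|\le B\|A\|_1$.
\begin{enumerate}
\item If $e^{\nu/B}\ge CL^4$, then $S_H\le C\left[L+L^5e^{-\nu/B}\log(1/\delta)\right]$.
\item If $\min\{D,m\}\ge L^8e^{C(B+\nu)}\log(1/\delta)$, then $S_H\ge c\,\nu^{-1}e^{-\nu/B}\log(1/\delta)-2L$.
\end{enumerate}
\end{corollary}

The theorems are proved in Section \ref{sec_proofs}, and the corollary in Appendix \ref{app_entropy}.

\section{Preparation for the Proofs}

\subsection{The Moment Is Almost Additive}

\begin{lemma}\label{lem_add}
For nonnegative vectors $y_b$ and positive weights $\pi_b$ with sum one,
\[
\sum_b\pi_b^\Delta F(y_b)\le F\Big(\sum_by_b\Big)\le\sum_bF(y_b).
\]
In particular, $F(x+y)\le F(x)+F(y)\le2^\Delta F(x+y)$.
\end{lemma}
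\textbf{Proof:} The right inequality is subadditivity of $x^\alpha$. For the left one, concavity gives $F(\sum_b y_b)\ge\sum_b\pi_bF(y_b/\pi_b)$. $\Box$

\subsection{The Distribution of a Counter}

Feed the updates to a counter continuously at unit speed, and continue with item 1 forever after the stream ends. Let $x(s)$ be the vector fed by time $s$. The exponential distribution is memoryless. Hence, in state $b$ and while item $i$ is being fed, the counter jumps at rate $r_{ib}w_b^{-1/\alpha}$.

Let $s_n$ be the time at which state $n$ is reached, and let $G_n=F(x(s_n))$. Let $N(u)$ be the state at the moment when $F(x(s))=u$. Then $N(u)\ge n$ if and only if $G_n\le u$.

Put $\omega(y)=e^{-y}-1+y$. We have $\omega(y)\ge y-1$ for all $y$, and $\omega(y)\ge y^2/3$ for $0\le y\le1$.

\begin{lemma}\label{lem_tail}
For $n\ge t$ and $y>0$, each of the events
\[
G_n\ge e^yW_n\qquad\text{and}\qquad G_n\le e^{-y}(3t)^{-\Delta}W_n
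\]
has probability at most $\exp(-t\,\omega(y)/5)$.
\end{lemma}
\textbf{Proof:} The column $(r_{ib})_i$ is independent of $s_0,\dots,s_b$. So for $s>s_b$,
\[
\Pr(s_{b+1}>s\mid s_0,\dots,s_b)=\prod_i\E\exp\left(-r_{ib}\frac{x(s)[i]-x(s_b)[i]}{w_b^{1/\alpha}}\right)=\exp\left(-\frac{F(x(s)-x(s_b))}{w_b}\right),
\]
where the expectations are over that column. The function $s\mapsto F(x(s)-x(s_b))$ increases continuously and strictly from $0$ to $\infty$. Therefore the variables
\[
E_b=F\big(x(s_{b+1})-x(s_b)\big)/w_b
\]
are independent $\exp(1)$ variables, whatever the stream. In particular $G_n\to\infty$, so each update terminates almost surely. With $\pi_b=w_b/W_n$ for $b<n$, Lemma \ref{lem_add} gives
\begin{equation}\label{eqn_sandwich}
\sum_{b<n}\pi_b^{1+\Delta}E_b\le\frac{G_n}{W_n}\le\sum_{b<n}\pi_bE_b .
\end{equation}

Since $(1+1/t)^n\ge2$, every $\pi_b$ is at most $2/t$. Also $\log(1/\pi_b)\le\log(t+1)+(n-1-b)/t$. Under $\pi$, the variable $n-1-b$ is a geometric variable of mean $t$ conditioned to be less than $n$, so its mean is at most $t$. The entropy of $\pi$ is thus at most $\log(t+1)+1\le\log(3t)$. Jensen's inequality now gives $\sum_b\pi_b^{1+\Delta}\ge(3t)^{-\Delta}$. After normalization to sum one, the weights on the left of (\ref{eqn_sandwich}) are at most $(2/t)6^\Delta\le5/t$.

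Finally, let $a_b\le a$ be nonnegative weights with sum one. By convexity, $\E\exp(\lambda\sum a_bE_b)\le(1-\lambda a)^{-1/a}$ for every real $\lambda<1/a$. Chernoff's bound with $\lambda a=1-1/z$ shows that the upper tail at $z>1$, or the lower tail at $z<1$, is at most $\exp(-(z-1-\log z)/a)$. Apply this to the two sides of (\ref{eqn_sandwich}) with $a=5/t$ and $z=e^{\pm y}$, and use $e^y-1-y\ge\omega(y)$. $\Box$

\begin{lemma}\label{lem_counter}
If $u=0$ or $u\ge1$, then $u\le\Phi(N(u))\le e^\phi u$ with probability at least $1-2e^{-\gamma^2t/15}$.
\end{lemma}
\textbf{Proof:} The case $u=0$ is immediate. For $u\ge1$, let $n_-$ be the largest $n$ with $e^\gamma W_n<u$, and let $n_+$ be the smallest $n$ with $W_n>e^\gamma(3t)^\Delta u$. Since $W_{n_-+1}\ge1/e>W_t$, we have $n_+>n_-\ge t$. By Lemma \ref{lem_tail} with $y=\gamma$, we have $G_{n_-}<u<G_{n_+}$ with the stated probability. On this event $N=N(u)$ satisfies $n_-\le N<n_+$. Hence $\Phi(N)\ge e^\gamma W_{n_-+1}\ge u$. Moreover,
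\[
W_{N+1}=\left(1+\frac1t\right)W_N+\frac1{8t}\le\left(1+\frac2t\right)e^\gamma(3t)^\Delta u .
\]
Since $2/t\le\gamma$, this gives $\Phi(N)\le e^\phi u$. $\Box$\\

The counters of a bank stay close together, so the term $\log\log m$ is paid only once. The next lemma is proved in Appendix \ref{app_store}.

\begin{lemma}\label{lem_store}
Suppose that $(3t)^\Delta\le e$ and $\log(1/\delta)\le kt$. There is a set $\mathcal N\subset\mathbb Z^k$, not depending on the stream, with $\log|\mathcal N|=O(\log\log m+k\log t)$, such that with probability at least $1-\delta/4$ a bank lies in $\mathcal N$ after every update.
\end{lemma}

\subsection{Small Memory and One-Sided Noise}

Write $\KL$ for relative entropy, and $\kl(q\|p)$ for its value on two Bernoulli laws. Let $0<\eta\le1/2$. A bit of nominal mean $p\in(0,1/8]$ will be exposed to one of two noise channels:
\begin{itemize}
\item {\em dropping} changes a 1 to 0 with probability $\eta$, and never changes a 0;
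\item {\em adding} changes a 0 to 1 with probability $\eta p$, and never changes a 1.
\end{itemize}
We will drop deletions and add insertions, which keeps a stream strict. Two-sided noise would not, and this prevents a direct use of reverse hypercontractivity \cite{MOS13}, the usual tool for bounds of the following kind. We instead tilt the noise one coordinate at a time, in the spirit of Marton's coupling argument \cite{Marton}.

For a channel $K'$ with input $X$, call $\E\,\KL\big(K'(\cdot|X)\,\|\,K(\cdot|X)\big)$ the {\em cost} of using $K'$ in place of $K$. The following calculation is in Appendix \ref{app_bit}.

\begin{lemma}\label{lem_bit}
Let $K$ be either channel, and let $q_0,q_1\in[0,1]$. There are channels $K_0$ and $K_1$ which, on Bernoulli inputs of means $q_0$ and $q_1$ respectively, have the same output law, and whose costs sum to at most $\frac{24}\eta\left[\kl(q_0\|p)+\kl(q_1\|p)\right]$.
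\end{lemma}

\begin{lemma}\label{lem_memory}
Let $X_1,\dots,X_T$ be random bit strings, called blocks, with one of two joint laws (``cases'' $h=0,1$). Suppose that each $X_\ell$ has the same law $\mu_\ell$ in both cases, and that $\mu_\ell$ is a product of Bernoulli laws with means in $(0,1/8]$. The dependence between blocks is arbitrary. Assign one of the two channels to each bit, in the same way in both cases, and apply them independently to obtain $Y_1,\dots,Y_T$.

If an $S$-bit algorithm reads $Y_1,\dots,Y_T$ in order and guesses $h$, then its two error probabilities sum to at least $\frac12\exp(-34\,TS/\eta)$.
\end{lemma}
\textbf{Proof:} {\em One block.} Let $\mu$ be a product law with means $p_j$, and let $X$ have an arbitrary law $\lambda_h$ in case $h$. We claim that the noise can be modified so that $Y$ has the same law in both cases, at total cost at most
\begin{equation}\label{eqn_block}
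\frac{24}\eta\left[\KL(\lambda_0\|\mu)+\KL(\lambda_1\|\mu)\right].
\end{equation}
Generate the output bits in order. Suppose that the prefix $Y[{<}j]$ has the same law in both cases. For each of its values, put $q_{h,j}=\Pr_h(X[j]=1\mid Y[{<}j])$, and pass $X[j]$ through the channel that Lemma \ref{lem_bit} provides for $q_{0,j},q_{1,j}$. The longer prefix then also has the same law in both cases.

By the chain rule, the total cost is at most $\frac{24}\eta\sum_h\sum_j\E_h\,\kl(q_{h,j}\|p_j)$. Given $X[{<}j]$, the bit $X[j]$ is independent of $Y[{<}j]$. So $q_{h,j}$ is a conditional expectation of $\Pr_h(X[j]=1\mid X[{<}j])$. Convexity and the chain rule give $\sum_j\E_h\,\kl(q_{h,j}\|p_j)\le\KL(\lambda_h\|\mu)$, which proves (\ref{eqn_block}).

{\em All blocks.} It is enough to prove the lemma for each value of the algorithm's random string. Let $M_\ell$ be the state after block $\ell$, and let $P_h$ be the joint law of all the $X_\ell,Y_\ell,M_\ell$ in case $h$. We define laws $Q_h$ by changing only the noise. The law of $(X_1,\dots,X_T)$ and the transitions of the algorithm are left as they are.

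Suppose that the noise on the first $\ell-1$ blocks has been defined so that $M_{\ell-1}$ has the same law under $Q_0$ and $Q_1$. For each value of $M_{\ell-1}$, let $\lambda_h$ be the conditional law of $X_\ell$ under $Q_h$, and use the modified noise from the first step on block $\ell$. Then $(M_{\ell-1},Y_\ell)$, and hence $M_\ell$, has the same law under $Q_0$ and $Q_1$.

Under $Q_h$ the block $X_\ell$ still has law $\mu_\ell$. So the average of $\KL(\lambda_h\|\mu_\ell)$ is the mutual information of $X_\ell$ and $M_{\ell-1}$ under $Q_h$, which is at most $S\log2$. The chain rule and (\ref{eqn_block}) give
\[
\KL(Q_0\|P_0)+\KL(Q_1\|P_1)\le\frac{48\log2}\eta\,TS\le\frac{34\,TS}\eta .
\]
Let $Q'$ be the common law of $M_T$ under $Q_0$ and $Q_1$, and let $P_h'$ be its law under $P_h$. By Jensen's inequality and data processing,
\[
\sum\sqrt{P_0'P_1'}\ge\exp\left(-\tfrac12\KL(Q'\|P_0')-\tfrac12\KL(Q'\|P_1')\right)\ge e^{-17TS/\eta}.
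\]
The two errors sum to at least $\sum\min\{P_0',P_1'\}$. By Cauchy--Schwarz, this is at least $\frac12\big(\sum\sqrt{P_0'P_1'}\big)^2$. $\Box$

\section{Proofs of the Two Theorems}\label{sec_proofs}

\subsection{Proof of Theorem \ref{thm_upper}}

Let $u=F(U)$, $v=F(V)$ and $f=F(A)$. Each of $u$ and $v$ is either $0$ or at least $1$. The median of a bank violates the bounds of Lemma \ref{lem_counter} only if at least half of its counters do. Since $\gamma^2t\ge100$, this has probability at most
\[
2^k\left(2e^{-\gamma^2t/15}\right)^{k/2}\le e^{-k\gamma^2t/60}\le\delta/4 .
\]
The hypotheses of Lemma \ref{lem_store} hold, because $\theta<1$ and $kt\ge\log(1/\delta)$. Store each bank as an element of $\mathcal N$, and give up if it leaves $\mathcal N$. With probability at least $1-\delta$, the algorithm does not give up and
\[
u\le\Phi(N^+)\le e^\phi u,\qquad v\le\Phi(N^-)\le e^\phi v .
\]

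Lemma \ref{lem_add}, the identity $U=A+V$ and the turnover bound give
\[
u-v\le f\le2^\Delta u-v,\qquad u+v\le2^\Delta Bf .
\]
So (\ref{eqn_est}) satisfies $\hat F\ge2^\Delta u-v\ge f$. Put $\psi=\phi+\Delta\log2$, and note that $\psi+\Delta\log2\le\theta$. Using $e^y\sinh x\le\sinh(x+y)$ for $y\ge0$, we obtain
\begin{align*}
\hat F\le e^\psi u-e^{-\psi}v&=(u-v)\cosh\psi+(u+v)\sinh\psi\\
&\le f\left(\cosh\psi+2^\Delta B\sinh\psi\right)\le f(\cosh\theta+B\sinh\theta)=(1+\epsilon)f .
\end{align*}

For the second statement, take $\gamma=\Delta$ and $t=\lfloor e^{\theta/\Delta-3}/12\rfloor$. Then $3\gamma+\Delta\log(12t)\le\theta$. Since $e^{\theta/\Delta}\ge10^5$, we have $t\ge e^{\theta/\Delta}/250\ge100/\gamma^2$. This gives (\ref{eqn_k}), and the space bound follows from $\log t\le\theta/\Delta$. $\Box$

\subsection{Proof of Theorem \ref{thm_lower}}

The term $\log\log m$ is standard. On the one-update streams $(1,8^j)$ with $8^j\le m$, a correct output determines $j$, because $8^\alpha>2$. For a uniformly random $j$, an $S$-bit algorithm is therefore correct with probability at most $2^S/\log_8m$.

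For the main term, the plan is as follows.
\begin{enumerate}
\item A set repeated in $t$ blocks and a $t$ times larger set scattered over $t$ blocks look alike in any one block. Their moments differ by a factor $\rho=t^\Delta$.
\item We chain such pairs, so that passing from case 0 to case 1 multiplies the inserted moment by about $\rho$ and divides the deleted moment by about $\rho$. Both streams telescope, so both are strict. This is the source of equation (\ref{eqn_theta}).
\item Without noise, the history of one item could reveal the case with certainty. We add one-sided noise and check that the moments remain separated.
\item We apply Lemma \ref{lem_memory} with $T=2t$.
\end{enumerate}

\paragraph{Parameters.} In this section, let
\[
t=\lceil e^{\theta/\Delta+18}\rceil,\qquad\rho=t^\Delta=e^\vartheta,\qquad\eta=\frac\Delta{22\rho\epsilon}.
\]
Then $\theta+18\Delta\le\vartheta\le\theta+19\Delta\le20\epsilon$. In particular $\rho\le C$. For integers $d\ge0$, put $B_d=1+2\sum_{j=1}^d\rho^{2j}$. A telescoping sum gives
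\begin{equation}\label{eqn_tele}
\cosh\vartheta+B_d\sinh\vartheta=\rho+(\rho-\rho^{-1})\sum_{j=1}^d\rho^{2j}=\rho^{2d+1}.
\end{equation}
Let $B'=\max\{1,Be^{-3\Delta}\}$, and let $d_*$ be the least $d$ with $B_d\ge B'$. Put
\[
R=t^{2d_*+1},\qquad n=\left\lceil32R^3\Delta^{-4}\log(4/\delta)\right\rceil .
\]
Since $B_d\ge2d+1$, we have $2d_*+1\le3B$, and hence $\log R\le3\epsilon/\Delta+57B$.

We use $n$ items, each of {\em depth} $d=0$ or $d=d_*$. Let $\bar B$ be the average of $B_d$ over the items. Give depth $d_*$ to as many items as possible subject to $\bar B\le B'$. Changing one depth moves $\bar B$ by at most $B_{d_*}/n\le R^2/n\le\Delta/2$. Therefore
\begin{equation}\label{eqn_Bbar}
Be^{-4\Delta}\le\bar B\le B' .
\end{equation}

\paragraph{The two streams.} Put
\[
p_j=\frac{\Delta t^j}{4R}\quad(0\le j\le2d_*+1),\qquad a_j=\frac R{t^{j+1}}\quad(0\le j\le2d_*).
\]
Each $p_j$ is at most $1/8$, and each $a_j$ is a positive integer.

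The items are independent. An item of depth $d$ draws independent bits $\xi_j$ of mean $p_j$, for $0\le j\le2d+1$. It also draws independent uniform indices $\ell_j\in\{1,\dots,t\}$, for $0\le j\le2d$. It has {\em levels} $j=0,\dots,2d$, and level $j$ consists of $t$ bits, defined in one of two ways:
\[
\text{repeated: }\ X_{j,\ell}=\xi_j,\qquad\qquad\text{scattered: }\ X_{j,\ell}=\xi_{j+1}\mathbf 1\{\ell=\ell_j\}.
\]
In case 0, even levels are repeated and odd levels are scattered. In case 1 the roles are reversed.

For $1\le\ell\le t$, block $\ell$ lists the bits $X_{j,\ell}$ of all items for even $j$, and block $t+\ell$ lists them for odd $j$. In both cases $X_{j,\ell}$ has mean $p_j$. The bits of one block are functions of disjoint sets of variables, so they are independent.

Apply adding noise to the first $t$ blocks and dropping noise to the last $t$. The hypotheses of Lemma \ref{lem_memory} now hold. Each resulting 1 at level $j$ of item $i$ generates the update $(i,(-1)^ja_j)$.

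Let $z_j=Rt^{-j}\xi_j$. Before the noise, level $j$ has total mass $z_j$ if it is repeated and $z_{j+1}$ if it is scattered. So the totals of an item, before the noise, are as follows.
\begin{center}
\begin{tabular}{c|ccc}
&inserted&deleted&remaining\\\hline
case 0&$z_0+z_2+\dots+z_{2d}$&$z_2+z_4+\dots+z_{2d}$&$z_0$\\
case 1&$z_1+z_3+\dots+z_{2d+1}$&$z_1+z_3+\dots+z_{2d-1}$&$z_{2d+1}$
\end{tabular}
\end{center}
The noise only increases insertions and decreases deletions, and all insertions come first. Hence every outcome is a strict-Turnstile stream. An item has total update mass at most $t\sum_ja_j\le2R$. We therefore need $D\ge n$ and $m\ge2Rn$, and both follow from the hypothesis of the theorem.

\paragraph{Expected moments.} Put $\kappa=\Delta R^{-\Delta}/4$, so that $\E z_j^\alpha=\kappa\rho^j$. Put $\sigma_d=\eta\sum_{j=1}^{2d+1}\rho^j$, which is at most $\eta\rho B_d$. We claim that an item $i$ of depth $d$ satisfies
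\begin{align}
&\E A[i]^\alpha\ge\kappa,\qquad 2\,\E V[i]^\alpha\le\kappa(B_d-1)&&\text{in both cases},\label{eqn_both}\\
&\E A[i]^\alpha\le\kappa(1+\sigma_d)&&\text{in case 0},\label{eqn_case0}\\
&\E A[i]^\alpha\ge(1-\Delta)\,\kappa\left(\rho^{2d+1}+\sigma_d/\rho\right)&&\text{in case 1}.\label{eqn_case1}
\end{align}
The bounds (\ref{eqn_both}) follow from the table and subadditivity. For (\ref{eqn_case0}), each of the $t$ bits of level $j$ is changed with probability at most $\eta p_j$, and a change adds $a_j$ to $A[i]$. Now use subadditivity and the identity $t\eta p_ja_j^\alpha=\eta\kappa\rho^{j+1}$.

For (\ref{eqn_case1}), realize the adding noise as an OR with independent {\em noise bits} of mean $\eta p_j$. Call these bits, together with the $\xi_j$ for odd $j$, the {\em sources} of the item. They are independent, and their means sum to at most $(1+\eta)\sum_{j\text{ odd}}p_j\le\Delta$. So a source of mean $p$ is the only source equal to 1 with probability at least $(1-\Delta)p$. These events are disjoint. Apart from the factor $1-\Delta$, they contribute at least the following to $\E A[i]^\alpha$.
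\begin{itemize}
\item The source $\xi_{2d+1}$ contributes $\kappa\rho^{2d+1}$.
\item The $t$ noise bits of an even level $j$ contribute $\eta\kappa\rho^{j+1}$ in total.
\item A source $\xi_j$ with $j$ odd and $j<2d$ leaves $A[i]=a_jZ$, where $Z\sim\mathrm{Binomial}(t,\eta)$ counts the dropped deletions. Since $\E(Z/t)^\alpha\ge\E(Z/t)=\eta$, it contributes $\eta\kappa\rho^j$.
\end{itemize}
The last two kinds sum to at least $\eta\kappa\sum_{j=0}^{2d}\rho^j=\kappa\sigma_d/\rho$. This proves (\ref{eqn_case1}).

\paragraph{Typical streams.} Both $F(A)$ and $F(V)$ are sums of $n$ independent terms in $[0,2R]$. Also $\kappa^2\ge\Delta^2/(16R)$. By Hoeffding's inequality, each sum differs from its mean by more than $n\kappa\Delta$ with probability at most
\[
2\exp\left(-\frac{n\Delta^4}{32R^3}\right)\le\frac\delta2 .
\]
Call the stream {\em typical} if neither deviation occurs.

A typical stream has turnover at most $B$. If $B'=1$, then $d_*=0$ and there are no deletions. Otherwise $U+V=A+2V$, (\ref{eqn_both}) and (\ref{eqn_Bbar}) give
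\[
\frac{F(U+V)}{F(A)}\le1+\frac{2F(V)}{F(A)}\le1+\frac{\bar B-1+2\Delta}{1-\Delta}=\frac{\bar B+\Delta}{1-\Delta}\le\bar Be^{3\Delta}\le B .
\]

Next we compare the moments. Let $\sigma$ be the average of $\sigma_d$ over the items, so that $22\epsilon\sigma\le B\Delta$. By (\ref{eqn_tele}) and (\ref{eqn_Bbar}), the average of $\rho^{2d+1}$ is
\[
\cosh\vartheta+\bar B\sinh\vartheta\ge\cosh\theta+B\sinh(\vartheta-4\Delta)\ge1+\epsilon+14B\Delta .
\]
Also $(1-\Delta)/\rho\ge1-\Delta-\vartheta\ge1-21\epsilon$. By (\ref{eqn_case0}) and (\ref{eqn_case1}), a typical stream satisfies
\begin{align*}
\frac{F(A)}{n\kappa}&\le f_0:=1+\sigma+\Delta&&\text{in case 0},\\
\frac{F(A)}{n\kappa}&\ge f_1:=1+\epsilon+7B\Delta+(1-21\epsilon)\sigma-3\Delta&&\text{in case 1}.
\end{align*}
These values are separated:
\[
f_1-(1+\epsilon)f_0\ge7B\Delta-22\epsilon\sigma-5\Delta\ge B\Delta>0 .
\]

\paragraph{The test.} Take an $S$-bit algorithm that achieves (\ref{eqn_task}) on streams of turnover at most $B$. Guess case 1 when $\hat F>(1+\epsilon)n\kappa f_0$. The guess is right whenever the stream is typical and the algorithm succeeds, so each error probability is at most $2\delta$. Lemma \ref{lem_memory} gives $4\delta\ge\frac12\exp(-68\,tS/\eta)$. Since $\delta\le1/64$,
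\[
S\ge\frac\eta{68t}\log\frac1{8\delta}\ge c\,\frac\Delta\epsilon\,e^{-\theta/\Delta}\log\frac1\delta .\qquad\Box
\]

\section{Conclusion}

The sample minimum estimator has one doubly exponential tail and one polynomial tail. For fixed accuracy and fixed turnover, changing the projection during the stream makes both tails doubly exponential in $1/\Delta$. The exponent $\theta$ defined by $\cosh\theta+B\sinh\theta=1+\epsilon$ is the best possible for one-pass algorithms on large universes. The exponential gain disappears once the turnover reaches $\epsilon/\Delta$.

We have not determined the polynomial factor in $1/\Delta$. Our upper bound also leaves the random string uncharged, and its counters are not linear sketches. The lower bound continues to hold when random bits are charged.

\appendix

\section{Proof of Lemma \ref{lem_store}}\label{app_store}

For $u\ge1$, let $n_u$ be the least $n$ with $W_n\ge u$. We have $W_{n+j}\ge(1+1/t)^jW_n\ge e^{j/(2t)}W_n$. The first inequality also gives $0\le n_{2u}-n_u\le t$. Let $s\ge0$ be an integer, and put $y=1+s/(2t)$.

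If $N(u)\ge n:=n_u+4t+s$, then
\[
G_n\le u\le e^{-1-y}W_n\le e^{-y}(3t)^{-\Delta}W_n .
\]
If $N(u)\le n_u-4t-s$, put $n=n_u-1-2t-s$. Then $n\ge t$ and $n>N(u)$, so
\[
G_n>u>W_{n_u-1}\ge e^yW_n .
\]
Lemma \ref{lem_tail} therefore gives $\Pr(|N(u)-n_u|\ge4t+s)\le2e^{-s/10}$. It follows that
\[
\E\exp\left(\frac{|N(u)-n_u|-4t}{20}\right)\le1+2\sum_{s\ge1}e^{-s/20}<e^4 .
\]

Let $J=\lfloor\log_2m\rfloor+2$ and $\Lambda=k(4t+80)+20\log(4J/\delta)$. Write $\mathbf N(u)$ for the vector of the $k$ counters. By Markov's inequality and a union bound, with probability at least $1-\delta/4$,
\[
\|\mathbf N(u)-n_u\mathbf 1\|_1\le\Lambda\qquad\text{for all }u\in\{1,2,4,\dots,2^{J-1}\}.
\]
After any update, the moment fed to the bank is $0$ or lies in $[1,m]$. The counters are monotone. So the bank is either zero or within $\ell_1$ distance $\Lambda'=2\Lambda+kt$ of one of the $J$ points $n_{2^j}\mathbf 1$. Let $\mathcal N$ be the set of all such integer vectors.

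An $\ell_1$ ball of radius $\Lambda'$ contains at most $(2e(1+\Lambda'/k))^k$ integer points. Since $\Lambda'=O(kt+\log J)$,
\[
\log|\mathcal N|=O\left(\log J+k\log\left(t+\frac{\log J}k\right)\right)=O(\log J+k\log t).\qquad\Box
\]

\section{Proof of Lemma \ref{lem_bit}}\label{app_bit}

If $q_0=q_1$, leave the channel unchanged. Otherwise assume by symmetry that $q_0>q_1$. Put $\Sigma=\kl(q_0\|p)+\kl(q_1\|p)$.

\paragraph{Dropping.} Let $K_1=K$, and let $K_0$ keep a 1 with probability $(1-\eta)q_1/q_0$. Both outputs have mean $(1-\eta)q_1$. The standard bounds
\[
(\sqrt x-\sqrt y)^2\le\kl(x\|y)\le\frac{(x-y)^2}{y(1-y)}
\]
show that the cost is at most
\[
\frac{(q_0-q_1)^2}{\eta q_0}\le\frac4\eta(\sqrt{q_0}-\sqrt{q_1})^2\le\frac8\eta\sum_h(\sqrt{q_h}-\sqrt p)^2\le\frac8\eta\,\Sigma .
\]

\paragraph{Adding.} Put $s=\eta p$ and $x=(q_0-q_1)/(1-q_1)$. Let $K_0=K$, and let $K_1$ change a 0 with probability $s'=s+(1-s)x$. Both outputs equal 0 with probability $(1-q_0)(1-s)$. The cost is $(1-q_1)\,\kl(s'\|s)$.

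Suppose first that $q_1>1/2$. The cost is at most $\frac12\log\frac1{\eta p}\le\frac1{2\eta}\log\frac1p$. Since $p\le1/8$, we have $\kl(q_1\|p)\ge\frac12\log\frac1p-\log2\ge\frac16\log\frac1p$. So the cost is at most $3\Sigma/\eta$.

Now suppose that $q_1\le1/2$. With $g=\max_h|q_h-p|$, we have $x\le4g$. Define
\[
\varphi(y)=(1+y)\log(1+y)-y=y^2\int_0^1\frac{1-\tau}{1+\tau y}\,d\tau\qquad(y\ge-1).
\]
This function is nonnegative and increases on $[0,\infty)$. The ratio $\varphi(y)/y^2$ is decreasing and equals 1 at $y=-1$. Hence $\varphi(y)\le y^2$, $\varphi(|y|)\le\varphi(y)$, and $\varphi(ay)\le a^2\varphi(y)$ for $a\ge1$ and $y\ge0$. The identity
\[
\kl(q\|p)=p\,\varphi\left(\frac{q-p}p\right)+(1-p)\,\varphi\left(\frac{p-q}{1-p}\right)
\]
shows that $p\,\varphi(g/p)\le\Sigma$. Pinsker's inequality gives $2g^2\le\Sigma$. Applying the same identity to $s'$ and $s$, we get
\[
\kl(s'\|s)\le\eta p\,\varphi\left(\frac{4g}{\eta p}\right)+x^2\le\frac{16}\eta\,p\,\varphi\left(\frac gp\right)+16g^2\le\frac{24}\eta\,\Sigma .\qquad\Box
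\]

\section{Proof of Corollary \ref{cor_entropy}}\label{app_entropy}

Take $\Delta=L^{-2}$. Draw $i$ from the distribution $A/\|A\|_1$, and let $Z=\log(\|A\|_1/A[i])\in[0,L]$. Then $H=\E Z$ and $e^{\Delta H_\alpha}=\E e^{\Delta Z}$. Jensen's inequality and Hoeffding's lemma give $H\le H_\alpha\le H+1/8$.

A nonnegative integer vector $x$ with entries at most $m$ satisfies $e^{-1/L}\|x\|_1\le F(x)\le\|x\|_1$. So $F(U+V)/F(A)$ and $\sum_s|I_s|/\|A\|_1$ agree within a factor $e^{1/L}$. Each equals 1 exactly when there are no deletions. An exact counter for $\|A\|_1$ takes at most $2L$ bits.

For part 1, apply Theorem \ref{thm_upper} with $1+\epsilon=e^{\Delta(\nu-1/8)}$ and turnover $Be^{1/L}$. Output $\hat H=\Delta^{-1}\log(\hat F/\|A\|_1^\alpha)$.

For part 2, an entropy estimate gives $\hat F=\|A\|_1^\alpha e^{\Delta(\hat H+1/8)}$. This achieves (\ref{eqn_task}) with $1+\epsilon=e^{\Delta(\nu+1/8)}$ on streams of turnover at most $\max\{1,Be^{-1/L}\}$. Here $\Delta\le\epsilon\le1$, so Theorem \ref{thm_lower} applies.

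In both parts $\epsilon=O(1/L)$, so $\theta/\Delta=(1+O(1/L))(\nu\pm1/8)/B=\nu/B+O(1)$. Substituting this into the two theorems gives the stated bounds. $\Box$

\begin{thebibliography}{99}

\bibitem{CK16} A. Chakrabarti and S. Kale.
Strong fooling sets for multi-player communication with applications to deterministic estimation of stream statistics. In {\em FOCS}, 2016.

\bibitem{CC13} P. Clifford and I. A. Cosma.
A simple sketching algorithm for entropy estimation over streaming data. In {\em AISTATS}, 2013.

\bibitem{Cohen} E. Cohen.
HyperLogLog hyperextended: Sketches for concave sublinear frequency statistics. In {\em KDD}, 2017.

\bibitem{HNO08} N. J. A. Harvey, J. Nelson, and K. Onak.
Sketching and streaming entropy via approximation theory. In {\em FOCS}, 2008.

\bibitem{JW18} R. Jayaram and D. P. Woodruff.
Data streams with bounded deletions. In {\em PODS}, 2018. arXiv:1803.08777.

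\bibitem{JW19} R. Jayaram and D. P. Woodruff.
Towards optimal moment estimation in streaming and distributed models. arXiv:1907.05816, 2019.

\bibitem{JW13} T. S. Jayram and D. P. Woodruff.
Optimal bounds for Johnson--Lindenstrauss transforms and streaming problems with subconstant error. {\em ACM Transactions on Algorithms}, 9(3), 2013.

\bibitem{KPW21} A. Kamath, E. Price, and D. P. Woodruff.
A simple proof of a new set disjointness with applications to data streams. In {\em CCC}, 2021.

\bibitem{KNW08} D. M. Kane, J. Nelson, and D. P. Woodruff.
Revisiting norm estimation in data streams. arXiv:0811.3648, 2008.

\bibitem{Kanter} M. Kanter.
Stable densities under change of scale and total variation inequalities. {\em Annals of Probability}, 3(4):697--707, 1975.

\bibitem{LiCC} P. Li.
Compressed counting. In {\em SODA}, 2009.

\bibitem{Li09} P. Li.
On the sample complexity of compressed counting. arXiv:0910.1403, 2009.

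\bibitem{LZ11} P. Li and C.-H. Zhang.
A new algorithm for compressed counting with applications in Shannon entropy estimation in dynamic data. In {\em COLT}, 2011.

\bibitem{LLWZ22} Y. Li, H. Lin, D. P. Woodruff, and Y. Zhang.
Streaming algorithms with large approximation factors. arXiv:2207.08075, 2022.

\bibitem{Marton} K. Marton.
A simple proof of the blowing-up lemma. {\em IEEE Transactions on Information Theory}, 32(3):445--446, 1986.

\bibitem{Morris} R. Morris.
Counting large numbers of events in small registers. {\em Communications of the ACM}, 21(10):840--842, 1978.

\bibitem{MOS13} E. Mossel, K. Oleszkiewicz, and A. Sen.
On reverse hypercontractivity. {\em Geometric and Functional Analysis}, 23:1062--1097, 2013.

\bibitem{NY22} J. Nelson and H. Yu.
Optimal bounds for approximate counting. In {\em PODS}, 2022.

\bibitem{PW24} S. Pettie and D. Wang.
A unified construction of streaming sketches via the L\'evy--Khintchine representation theorem. arXiv:2410.17426, 2024.

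\bibitem{SWZ26} W. Swartworth, D. P. Woodruff, and S. Zhou.
High probability streaming lower bounds for $F_2$ estimation. arXiv:2609.17286, 2026.

\end{thebibliography}

\end{document}
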